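# Joint-Range Hulls for Three or More Quadratic Rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Pokutta described the closed convex hull of the joint range of two quadratic functions inside the cone of two base inequalities. We describe this hull for any number of quadratic functions and any polyhedron, with no definiteness, boundedness or regularity assumption. It equals the projected Shor relaxation cut by *secant inequalities*, which are determined on the boundary of the polyhedron. For three base inequalities, at most six points generate all secants, and the hull has an exact extended formulation with one Shor block and polynomially many three-dimensional second-order cones. The number of cones needed to complete the projected Shor relaxation can grow polynomially. For every fixed number of quadratic functions, the hull can be separated exactly in polynomial time.

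**MSC (2020):** 90C20, 90C26, 90C22.

## 1 Introduction

The extended formulation of a quadratically constrained quadratic program (QCQP) replaces $xx^\top$ by a matrix variable $X$. Cutting planes must then recover the effect of the condition $X=xx^\top$, preferably without becoming dense. The project-then-lift approach of Xu and Pokutta [18] selects a few rows
$$\mathcal A_j(X,x)=\langle\Theta_j,X\rangle+\theta_j^\top x,\qquad j=1,\dots,m,$$
and works in their image space. Put $F(x)=\mathcal A(xx^\top,x)$ for $x\in\mathbb R^n$. Let the base inequalities define the polyhedron
$$K=\{y\in\mathbb R^m: g_i(y)\ge0,\ i=1,\dots,k\},$$
where the $g_i$ are affine and nonconstant. The *joint range* and the *joint-range hull* are
$$S=F(\mathbb R^n),\qquad H=\operatorname{cl}\operatorname{conv}(S\cap K).$$
An inequality $h\le0$ valid for $H$ gives the cut $h(\mathcal A(X,x))\le 0$, which uses only variables of the selected rows.

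The main result of [18] determines $H$ when $m=k=2$ and $g_i(y)=\phi_i+y_i$. It rests on the classification of Flores-Bazán and Opazo [8]. The resulting cuts go beyond Shor's relaxation only when $\Theta_1$ and $\Theta_2$ are linearly dependent. With three rows, this restriction disappears (Example 1).

Earlier results on more rows cover special structures or other questions. Tuan and Huy [17] decide when $S+\mathbb R^3_+$ is convex for three homogeneous forms. Dey, Muñoz and Serrano [7] and Blekherman and Dunbar [5] convexify three quadratic inequalities in $x$-space under additional hypotheses. Santana and Dey [14] treat one quadratic equation over a polytope by descending through its faces. Semidefinite descriptions are known for one constraint or two homogeneous constraints [12], and for non-intersecting constraints [11]. Polynomial-time algorithms for feasibility and optimization with a fixed number of quadratics appear in [1, 3, 10].

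We obtain three results. Write $C$ for the closed projection of Shor's relaxation to the image space.

First, for all $m$ and $k$, the hull $H$ is $C$ cut by secant inequalities (Theorem 1). For $m\le3$ this gives a finite formula (Corollary 1). Its case $m=2$ covers the hulls of [18] without classifying joint ranges.

Second, for fixed $m$, a most violated joint-range inequality can be computed exactly in polynomial time (Theorem 2).

Third, for $m\le3$ we have $H=C\cap Z$, where $Z$ is represented with $(n+k)^{O(1)}$ second-order cones (Theorem 3). Some three-row instances need $\Omega(\sqrt n)$ cones (Proposition 2).

Section 2 collects the tools. Section 3 characterizes and separates the hull, and Section 4 constructs the extended formulation. A planar estimate used there is proved in Appendix A.

## 2 Shor's Relaxation and Conic Lifts

Write $F=F_H+F_L$ for the quadratic and linear parts of $F$. Every pair with $X\succeq xx^\top$ is a convex combination of pairs $(uu^\top,u)$. Hence
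$$W:=\{\mathcal A(X,x):X\succeq xx^\top\}=\operatorname{conv}S,\qquad C:=\operatorname{cl}(W\cap K)\supseteq H.$$

For an affine function $h$, let $\hat h$ be the linear form with $\hat h(1,y)=h(y)$. For $T\subseteq\mathbb R^m$, let $\hat T$ be the closed convex cone generated by $\{1\}\times T$. Put $\hat F(p_0,u)=(p_0^2,\,F_H(u)+p_0F_L(u))$.

We use three published results.

- **S-lemma** [13]. Let $a,b$ be quadratic functions, where $b$ takes a negative value. If $b(x)\le0$ implies $a(x)\le 0$, then $a\le\lambda b$ on $\mathbb R^n$ for some $\lambda\ge0$.
- **Rank-one decomposition** [16]. If $Y\succeq0$ and $\langle G,Y\rangle=0$, then $Y=\sum_l p_lp_l^\top$ with $p_l^\top Gp_l=0$ for every $l$.
- **Quantifier elimination** [2, Chs. 13–14]. A first-order formula over $\mathbb R$ in a fixed number of variables, with $s$ polynomials of degree at most $d$, is equivalent to a quantifier-free formula with $(sd)^{O(1)}$ polynomials of degree $d^{O(1)}$. For rational data, that formula and a real algebraic solution, if one exists, are computable in time polynomial in $s$, $d$ and the input length.

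A *lift* of a set $Z$ is a representation $Z=\{y:\exists B\in\mathcal K,\ (y,B)\in\mathcal L\}$. Here $\mathcal K$ is a product of positive semidefinite cones and $\mathcal L$ is an affine subspace, taken linear for cones. If $\mathcal K=(\mathbb S^2_+)^N$, we call it a *second-order cone (SOC) lift of size $N$*. A linear inequality costs one factor. Sizes add under sums and intersections, and do not grow under affine preimages. The following fact is standard; compare [15, Prop. 1.7].

**Lemma 1 (Closure).** *If a convex cone $M$ has a lift over $\mathcal K$, then so do its dual $M^*$ and $\operatorname{cl}M$.*

*Proof.* Replace $\mathcal K$ by its smallest face containing all feasible $B$. This face is a product of semidefinite cones of no larger orders, and the lift becomes strictly feasible. By conic duality, $\mu\in M^*$ if and only if $(\mu,-\Lambda)\in\mathcal L^\perp$ for some $\Lambda\in\mathcal K$. Finally, $\operatorname{cl}M=M^{**}$. ∎

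## 3 Projection of QCQPs and Multi-Row Joint-Range Inequalities

### 3.1 Joint-Range Hull Characterization

If $g_i\circ F\ge0$ everywhere, then $g_i\ge 0$ on $W$, and deleting this inequality changes neither $H$ nor $C$. We therefore assume that every $g_i\circ F$ takes a negative value. We also delete inequalities that repeat another up to positive scaling.

The boundary data consist of $S\cap\operatorname{bd}K$ and the directions
$$S_\infty=\{F_H(u):\ F(tu)\in K\text{ and }F(-tu)\notin K\text{ for all large }t\}.$$
Define
$$E=(\{1\}\times(S\cap\operatorname{bd}K))\cup(\{0\}\times S_\infty),$$
and let $D$ be the closed convex cone generated by $E$. Since $t^{-2}(1,F(tu))\to(0,F_H(u))$, we have $E\subseteq\hat H$.

Every point of $E$ lies on some hyperplane $\hat g_i=0$. For a direction in $S_\infty$, the numbers $\hat g_i(0,F_H(u))$ are the coefficients of $t^2$ in $g_i(F(tu))$, so they are nonnegative. If all were positive, then $F(-tu)\in K$ for large $t$.

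For $i\ne j$, let
$$V_{ij}=\{v\in\hat C:\hat g_i(v)=\hat g_j(v)=0\}.$$

**Definition 1.** An affine inequality $h\le0$ is a *secant inequality* if $\hat h\le0$ on $E$ and $\hat h(v)>0$ for some $v$ in some $V_{ij}$.

Both conditions concern only points where a base inequality is tight. Validity in the interior of $K$ is a consequence.

**Theorem 1 (Any number of rows).**
$$H=\{y\in C:\ h(y)\le0\text{ for every secant inequality }h\le 0\}.$$

*Proof.* We first show that every secant inequality is valid. Suppose that $h\le0$ is an invalid secant, with $\hat h(v)>0$ and $v\in V_{ij}$. Let $U=\{x:h(F(x))>0\}$. The set $F(U)$ misses $\operatorname{bd}K$. So each connected component of $U$ is mapped either into $\operatorname{int}K$ or into the complement of $K$, and at least one is mapped into $\operatorname{int}K$.

We claim that $F(U)\subseteq\operatorname{int}K$. If $h\circ F$ is concave, then $U$ is convex and the claim holds. Otherwise fix $u$ with $\hat h(0,F_H(u))>0$, and let $x\in U$. The function $t\mapsto h(F(x+tu))$ is convex, so for one sign $\epsilon$ the ray $x+\mathbb R_+\epsilon u$ lies in $U$. For large $t$, the segment from $x+\epsilon tu$ to $\epsilon tu$ also lies in $U$, because the term in $t^2$ dominates uniformly on it.

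Thus each component contains $tu$ for all large $t$, or $-tu$ for all large $t$. If some component were mapped outside $K$, we would get $F_H(u)\in S_\infty$. This contradicts $\hat h\le0$ on $E$ and proves the claim.

Consequently $g_i(F(x))\le0$ implies $h(F(x))\le0$. The S-lemma gives $h\le\lambda g_i$ on $S$, and hence $\hat h\le\lambda\hat g_i$ on $\hat C$. Then $\hat h(v)\le0$, a contradiction.

For the reverse inclusion, let $y^*\in C\setminus H$. Choose an affine $h$ with $h\le0$ on $H$ and $h(y^*)>0$, taking $h=1$ if $H$ is empty. Then $\hat h\le0$ on $E$. We show that $h\le 0$ is a secant.

Pick $z\in W\cap K$ with $h(z)>0$. Since $W=\operatorname{conv}S$, some $s\in S$ has $h(s)>0$, and necessarily $s\notin K$. The segment $[z,s]$ therefore contains a point $z'\in W\cap K$ with $h(z')>0$ and $g_i(z')=0$ for some $i$.

Apply the rank-one decomposition to a Shor matrix $\begin{pmatrix}1&x^\top\\x&X\end{pmatrix}$ of $z'$. It gives $(1,z')=\sum_l\hat F(p_l)$ with $\hat g_i(\hat F(p_l))=0$ for all $l$. Choose a summand $p=(p_0,u)$ with $\hat h(\hat F(p))>0$, and put
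$$v_\tau=(1-\tau)(1,z')+\tau\hat F(p),\qquad 0\le\tau\le1.$$
All these points satisfy $\hat g_i=0$ and $\hat h>0$. For $\tau<1$, they are positive multiples of points of $\{1\}\times W$. If some $\hat g_j$ with $j\neq i$ vanishes on this segment, then the first point where this happens lies in $V_{ij}$, and we are done.

Otherwise $\hat g_j(\hat F(p))>0$ for all $j\ne i$. We show that this is impossible. If $p_0\ne0$, then $F(u/p_0)$ lies in $K$ and violates $h\le0$. If $p_0=0$, choose $x$ with $g_i(F(x))\ge0$; such an $x$ exists because $z'\in\operatorname{conv}S$. The function $g_i(F(x+tu))$ is affine in $t$, so it is nonnegative on a half-line. Along that half-line, $h$ and all other $g_j$ tend to $+\infty$. Again a point of $S\cap K$ violates $h\le0$. ∎

### 3.2 Closed Convex Hull for Three Rows

Suppose that $m\le3$ and $K$ has nonempty interior. Then any two forms $\hat g_i,\hat g_j$ are linearly independent, so $V_{ij}$ is a closed convex cone of dimension at most two. It has at most three generators, and at most two if it is pointed. Let $\mathcal B$ collect those generators, over all pairs $i,j$, that do not lie in $D$. For three base inequalities $\phi_i+y_i\ge0$, we have $|\mathcal B|\le6$.

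**Corollary 1 (Three rows).** *Under these assumptions,*
$$H=\{y\in C:\ (1,y)\in\operatorname{cl}(D-\mathbb R_+v)\text{ for all }v\in\mathcal B\}.\tag{1}$$

*Proof.* The secants are the forms $\hat h$ that are nonpositive on $D$ and positive at some $v\in\mathcal B$. For fixed $v\in\mathcal B$ such forms exist, since $v\notin D$. They are therefore dense in $\{\hat h:\hat h\le0\text{ on }D,\ \hat h(v)\ge0\}$, which is the polar of $D-\mathbb R_+v$. Apply the bipolar theorem and Theorem 1. ∎

**Remark 1 (Two rows).** In the setting of [18], the only possible element of $\mathcal B$ is $(1,y')$, where $y'$ is the apex of $K$. Hence $H=C$ unless $y'\in C\setminus H$. In that case let $\eta_i=\inf\{\eta\ge0:y'+\eta e_i\in S\}\in(0,\infty]$. Then
$$(y_1-y'_1)/\eta_1+(y_2-y_2')/\eta_2\ge1$$
is a secant inequality, namely the one in the interior-apex theorem of [18].

**Example 1.** Let $F(x)=(x_1^2,x_2^2,x_1x_2)$ and $K=\{y_1\ge1,\ y_2\ge1,\ y_3\ge0\}$. Then $C=K\cap\{y_3^2\le y_1y_2\}$. The cone $D$ contains the point $(1,1,1)$ and the directions $e_1,e_2$, in homogenized form. So $\mathcal B$ consists of the apex $(1,1,0)$ alone, and (1) gives
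$$H=C\cap\{y_3\ge1\}.$$

The matrices $\Theta_j$ are linearly independent. By [8], any two aggregations of the rows thus have a convex joint range, and no two-row hull cuts off the apex. This gap survives small perturbations of all coefficients: the $\Theta_j$ stay independent, and the apex stays in $W$ at positive distance from $S$.

### 3.3 Separation of Joint-Range Inequalities

To compute with $S$, we replace $x$ by $3m$ parameters. The use of critical points for this purpose goes back to [1, 10]. For $\mu\in\mathbb R^m$ and $\sigma=(\alpha,s)\in\mathbb R^{2m}$, put
$$M(\mu)=I+\sum_j\mu_j\Theta_j,\qquad\theta(\mu)=\sum_j\mu_j\theta_j,\qquad c(\sigma)=\sum_{l=1}^m\alpha_l\gamma(s_l),$$
where $\gamma(t)=(1,t,\dots,t^{n-1})$. When $M(\mu)$ is invertible, let $x(\mu,\sigma)=M(\mu)^{-1}(c(\sigma)-\theta(\mu)/2)$.

**Lemma 2 (Few parameters).** *A point $y$ lies in $S$ if and only if*
$$\exists R\ \forall\varepsilon>0\ \exists\mu,\sigma:\quad\det M(\mu)\ne0,\quad\|x(\mu,\sigma)\|\le R,\quad\|F(x(\mu,\sigma))-y\|<\varepsilon.\tag2$$

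*Proof.* Sufficiency follows by compactness. For necessity, fix an integer $\rho\ge1$. Every minimizer $x$ of $\|x-c(\sigma)\|^2+\rho\|F(x)-y\|^2$ satisfies, for some $\mu$,
$$M(\mu)x=c(\sigma)-\theta(\mu)/2,\qquad y=F(x)-\mu/(2\rho).\tag3$$
Call $(\sigma,y)\in\mathbb R^{3m}$ *bad* if (3) has a solution with $M(\mu)$ singular. We show that the bad pairs form a semialgebraic set of dimension less than $3m$.

The singular $\mu$ have dimension at most $m-1$, since $M(0)=I$. Fix one, of corank $j$, and let $\pi$ be the orthogonal projection onto $\ker M(\mu)$. Solvability of (3) requires $\sum_l\alpha_l\pi\gamma(s_l)=\pi\theta(\mu)/2$. If the vectors $\pi\gamma(s_l)$ have rank $r$, this imposes $r$ independent conditions on $\alpha$. If moreover $r<j$, then $r$ of the $s_l$ determine the others up to finitely many choices. This is because the polynomial curve $\pi\gamma$ spans $\ker M(\mu)$, so it meets a proper subspace at only finitely many parameters. The admissible $\sigma$ therefore have codimension at least $\min(j,m)$.

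Now let $\mu$ vary. Coranks $j\ge m$ contribute a set of $\sigma$ of dimension at most $2m-1$. A corank $j<m$ contributes triples $(\mu,\sigma,x)$ of dimension at most $(m-1)+(2m-j)+j=3m-1$. This proves the dimension bound.

Given $x^*$, we can thus choose a pair $(\sigma_\rho,y_\rho)$ that is not bad, with $\|c(\sigma_\rho)\|\le1$ and $\|y_\rho-F(x^*)\|\le1/\rho$. A corresponding minimizer $x_\rho$ has the form $x(\mu,\sigma_\rho)$. Comparison with $x^*$ bounds the minimum by $(\|x^*\|+1)^2+1$. Hence $(x_\rho)$ is bounded and $F(x_\rho)\to F(x^*)$. ∎

**Theorem 2 (Exact separation).** *Fix $m$. For rational $F$ and $K$, a quantifier-free description of $H$ is computable in polynomial time. For rational $y^*\notin H$, so is a valid inequality $h\le0$ with real algebraic coefficients that maximizes $h(y^*)$ subject to $\|\hat h\|\le1$.*

*Proof.* After clearing denominators, (2) has a fixed number of variables and polynomials of degree $O(n)$. These can be computed in polynomial time by interpolating $\det M(\mu)$ and its cofactors. Validity of $h$ reads: $h(y)\le0$ for all $y\in S\cap K$. Membership in $H$ reads: $h(y)\le0$ for all valid $h$. Optimality of $h$ is a further formula in a fixed number of variables, and the maximum is attained by compactness. Apply quantifier elimination. ∎

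## 4 Second-Order Cone Lifts of Secant Inequalities

Scheiderer [15] proved that every closed convex semialgebraic set in the plane has an SOC lift, without bounding its size. We need the following quantitative form, proved in Appendix A.

**Proposition 1.** *Let $M\subseteq\mathbb R^3$ be a closed convex cone, defined by a quantifier-free formula in polynomials whose degrees sum to at most $d\ge2$. Then $M$ has an SOC lift of size $d^{O(1)}$.*

**Theorem 3 (Polynomial-size formulation).** *For $m\le3$ and arbitrary $F$ and $K$, there is a set $Z$ with an SOC lift of size $(n+k)^{O(1)}$ such that $H=C\cap Z$. In particular, $H$ has an exact lift with one semidefinite block of order $n+1$ and $(n+k)^{O(1)}$ blocks of order two. The bounds do not depend on the coefficients.*

*Proof.* If $K$ has empty interior, then $\dim\hat H\le3$. Lemma 2, quantifier elimination and Proposition 1 allow $Z=H$.

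Otherwise let $D_i$ be the closed convex cone generated by $E\cap\{\hat g_i=0\}$. Then $\dim D_i\le3$ and $D=\operatorname{cl}(D_1+\dots+D_k)$.

The eventual sign of $g_i(F(\pm tu))$ is determined by the signs of its three coefficients, which are affine in $(F_H(u),F_L(u))$. Apply Lemma 2 to the quadratic map $(F_H,F_L)$. This describes both $S$ and $S_\infty$ with a fixed number of variables and degrees $O(n)$. By Carathéodory's theorem, the same holds for $D_i$. Quantifier elimination and Proposition 1 now give each $D_i$ an SOC lift of size $(n+k)^{O(1)}$.

By Lemma 1, such a bound also holds for each of the $O(k^2)$ cones $\operatorname{cl}(D-\mathbb R_+v)$. Formula (1) yields $Z$.

For the last assertion we may assume $C\ne\varnothing$. Then $\hat C$ is the closure of the image of the homogenized Shor relaxation. That relaxation has one block of order $n+1$ and $k$ linear inequalities, and Lemma 1 removes the closure. ∎

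For two rows, a single inequality completes $C$ [18]. For three rows, no bounded number of cones suffices.

**Proposition 2 (Lower bound).** *There are instances with $m=k=3$ and $n+1$ variables for which $H=C\cap Z$ forces every SOC lift of $Z$ to have size at least $(\sqrt n-4)/3$.*

*Proof.* Choose algebraically independent $\lambda_1,\dots,\lambda_n>0$. Put $f(x)=\sum_j(\lambda_jx_j^2+2x_j)$ and
$$F(x,t)=(t,\ \|x\|^2,\ f(x)-t^2),\qquad K=\{y_1\ge0,\ y_1+y_2\le1,\ y_3\ge-3n\}.$$
The feasible set is compact, so $H\cap\{y_1=0\}=\operatorname{conv}\{F(x,0):\|x\|\le1\}$. For $\nu>n$, the minimum of $y_3+\nu y_2$ on this face is
$$r(\nu)=-\sum_j(\lambda_j+\nu)^{-1}.$$
It is attained at $x_j=-(\lambda_j+\nu)^{-1}$, whose image lies in $Q=\{0\}\times(0,1)\times(-3n,0)$.

Taking $x\ge0$ and $t=0$, and increasing the entry $X_{tt}$, shows that $Q\subseteq C$. Thus $Z\cap Q=H\cap Q$. Since $Z$ is convex, $r(\nu)$ is also the minimum over $Z\cap\{y_1=0\}$.

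An SOC lift of size $N$ is specified by at most $(3N+4)^2$ real numbers. Let $\mathbb F$ be the real closure of the field they generate. By Tarski's transfer principle, $r(\nu)\in\mathbb F$ for every rational $\nu>n$. Rational interpolation shows that $r$ is defined over $\mathbb F$, so its poles $-\lambda_j$ lie in $\mathbb F$. Comparing transcendence degrees gives $n\le(3N+4)^2$. ∎

## 5 Conclusion and Future Work

For any number of rows, the gap between Shor's relaxation and the joint-range hull is closed by inequalities determined on the boundary of $K$. For three rows the boundary data are planar, and an exact formulation of polynomial size follows.

Theorem 3 cannot hold for all $m$. The fifteen rows $x_ix_j\ge0$, $1\le i\le j\le5$, give the completely positive cone of order five, which has no semidefinite lift by [6] and Lemma 1. We do not determine the first $m$ at which lifts fail to exist. The lift in Theorem 3 has real coefficients, and we have neither optimized its exponent nor shown that it can be computed efficiently. A practical three-row separator remains to be developed.

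## References

1. A. Barvinok, Feasibility testing for systems of real quadratic equations, *Discrete Comput. Geom.* 10 (1993).
2. S. Basu, R. Pollack, M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.
3. D. Bienstock, A note on polynomial solvability of the CDT problem, *SIAM J. Optim.* 26 (2016).
4. G. Binyamini, D. Novikov, Complex cellular structures, *Ann. of Math.* 190 (2019).
5. G. Blekherman, A. Dunbar, A topological approach to simple descriptions of convex hulls of sets defined by three quadrics, arXiv:2405.18282.
6. M. Bodirsky, M. Kummer, A. Thom, Spectrahedral shadows and completely positive maps on real closed fields, *J. Eur. Math. Soc.*
7. S. S. Dey, G. Muñoz, F. Serrano, On obtaining the convex hull of quadratic inequalities via aggregations, *SIAM J. Optim.* 32 (2022).
8. F. Flores-Bazán, F. Opazo, Characterizing the convexity of joint-range for a pair of inhomogeneous quadratic functions and strong duality, *Minimax Theory Appl.* 1 (2016).
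9. J. Gouveia, P. A. Parrilo, R. R. Thomas, Lifts of convex sets and cone factorizations, *Math. Oper. Res.* 38 (2013).
10. D. Grigoriev, D. V. Pasechnik, Polynomial-time computing over quadratic maps I, *Comput. Complexity* 14 (2005).
11. A. Joyce, B. Yang, Convex hull results on quadratic programs with non-intersecting constraints, *Math. Program.* 205 (2024).
12. J. Nie, Convex hulls of quadratically parameterized sets with quadratic constraints, arXiv:1110.2526.
13. I. Pólik, T. Terlaky, A survey of the S-lemma, *SIAM Rev.* 49 (2007).
14. A. Santana, S. S. Dey, The convex hull of a quadratic constraint over a polytope, *SIAM J. Optim.* 30 (2020).
15. C. Scheiderer, Second-order cone representation for convex sets in the plane, *SIAM J. Appl. Algebra Geom.* 5 (2021); numbering as in arXiv:2004.04196.
16. J. F. Sturm, S. Zhang, On cones of nonnegative quadratic functions, *Math. Oper. Res.* 28 (2003).
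17. H. N. Tuan, N. Q. Huy, Hidden convexity of the joint range of three quadratic forms and applications, arXiv:2610.30706.
18. L. Xu, S. Pokutta, Joint-range inequalities for nonconvex QCQPs, arXiv:2608.03318.

## Appendix A. Lifts of Planar Convex Sets

We prove Proposition 1, with notation independent of the main text. The passage from factorizations to lifts is from [9]. Writing tangents through squares of differences is Scheiderer's idea [15]. The covering by annuli is a one-variable case of the complex cells of [4].

Throughout, "poly" denotes a quantity bounded by a fixed polynomial in $d$. It does not depend on the margin $L$, which is chosen at the end as a large power of $d$. The letter $\eta$ denotes any bound of the form $\mathrm{poly}/L$.

### A.1 Step 1: Reduction to Arcs over Annuli

If $M$ contains a line or has dimension at most two, it is polyhedral with boundedly many generators. Otherwise it is the cone over a compact planar convex set whose boundary lies on a curve of degree at most $d$. That set is the closed convex hull of poly many arcs. Up to reflection, each arc is the graph of a convex analytic function $\varphi$ on a bounded open interval $I$. It satisfies $P(t,\varphi(t))=0$ with $P$ irreducible of degree at most $d$. Segments are trivial, so assume $\varphi''\not\equiv0$.

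Consider the slack
$$s(t,t')=\varphi(t')-\varphi(t)-\varphi'(t)(t'-t).$$
Suppose that, on a subinterval, $s$ is a sum of poly many terms
$$a(t)\,b(t')\,(v(t')-v(t))^2,\qquad a,b\ge0.\tag4$$
Each term has the form $\langle A_l(t),B_l(t')\rangle$ with $A_l,B_l\in\mathbb S^2_+$. Let $\tau_t$ be the tangent form on $\mathbb R^3$, so that $\tau_t(1,t',\varphi(t'))=s(t,t')$. The cone
$$\Big\{\xi:\ \exists B_l\in\mathbb S^2_+\ \ \forall t:\ \tau_t(\xi)=\sum_l\langle A_l(t),B_l\rangle\Big\}$$
has an SOC lift of size poly. It contains the subarc and satisfies all its tangent inequalities. After adding the chord inequality and the two endpoint bounds, it lies in $M$. By Lemma 1, it suffices to cover $I$, up to finitely many points, by $d^{O(1)}$ such subintervals.

Taking a resultant gives an equation $\sum_ja_j(t)(\varphi'')^j=0$ with $a_0\ne0$ and all degrees poly. The *marks* are the complex zeros of the nonzero $a_j$, and of the leading coefficient and discriminant of $P(t,\cdot)$.

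On a mark-free annulus with real center $c$, the branch $\varphi$ becomes single-valued after a substitution $t=c\pm z^q$ with $q\le d$. Here $z$ ranges over $\mathbb A=\{r<|z|<R\}$, with $0\le r<R<\infty$. We call this a *cell*. It *covers* the values of $t$ with $z\in J:=(Lr,R/L)$.

We claim that $\mathrm{poly}\cdot L^2$ cells suffice. Cut $I$ at the real parts of the marks, and bisect the pieces. Each resulting interval has an endpoint $c$ such that all marks are at distance at least $|t-c|$ from each of its points $t$. Say $c=0$ and $t>0$.

Let $\varrho_0=0$, and let $\varrho_1<\varrho_2<\cdots$ list the nonzero moduli of the marks, followed by one sufficiently large number. The annulus $\varrho_j<|t|<\varrho_{j+1}$ covers $(L^d\varrho_j,L^{-d}\varrho_{j+1})$. The remaining points lie in the intervals $[L^{-d}\varrho_j,L^d\varrho_j]$ with $j\ge1$. For such a point $t_0$, the punctured disc of radius $t_0$ about $t_0$ is a cell with $q=1$, and it covers $(t_0,t_0+t_0/L)$. So $O(dL\log L)$ cells handle each $j$, which proves the claim.

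Fix a cell, and normalize it so that $t=z^q$. Put $\mathbb A_\lambda=\{\lambda r<|z|<R/\lambda\}$ and $\mathbb A'=\mathbb A_{L/2}$. We regard $s$ as a function of $z\in J$ and $w\in\mathbb A'$, where $t'=w^q$. Write $\delta=w-z$ and $\mathfrak m=\max(z,|w|)$.

### A.2 Step 2: Comparison with a Monomial Curve

The function $\psi(z)=z^{2q}\varphi''(z^q)$ has no zeros in $\mathbb A$. Hence $\psi=c_*z^pe^{u}$, where $p\in\mathbb Z$ and $u$ is holomorphic with zero constant Laurent coefficient.

Consider a ring $\varrho\le|z|\le2\varrho$ inside $\mathbb A_2$. Each mark has modulus at most $|t|/2$ throughout the ring, or at least $2|t|$ throughout. So $\log|a_j(t)|$ oscillates by at most poly for each nonzero $a_j$. At every point, the two largest terms of $\sum_j a_j(\varphi'')^j=0$ agree in modulus within a factor poly. Thus $\log|\varphi''|$ takes its values in poly many intervals of length poly. As the ring is connected, its oscillation is at most poly, and so is that of $\log|\psi|$.

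Taking means over circles gives $|p|\le\mathrm{poly}$ and $|\operatorname{Re}u|\le\mathrm{poly}$ on $\mathbb A_2$. The gradient estimate for harmonic functions gives $|zu'|\le\mathrm{poly}$ on $\mathbb A_4$. Cauchy's estimates for the Laurent coefficients then give $|u|\le\eta$ on $\mathbb A'$. Since $\varphi''>0$ on the covered subarc, we can scale $\varphi$ by a positive constant so that
$$|\psi(z)z^{-p}-1|\le\eta\quad\text{on }\mathbb A'.\tag5$$
The coefficient of $z^j$ in $\psi$ is $j(j-q)/q^2$ times the one in $\varphi(z^q)$. By (5), it follows that $p\notin\{0,q\}$.

Taylor's formula reads
$$s(z,w)=q\int_z^w(w^q-\zeta^q)\,\zeta^{-q}\psi(\zeta)\,\frac{d\zeta}\zeta.$$
Replacing $\psi$ by $\zeta^p$ gives $z^pT(w/z)$. Here $T$ is a trinomial with exponents $0,q,p$, and $T(1)=T'(1)=0$, $T''(1)=q^2$. Integrate along a circular arc and then radially. By (5), the replacement causes an error of at most $\eta z^p\max_{j\in\{0,q,p\}}(|w|/z)^j$.

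Order the exponents as $j_1<j_2<j_3$, and put $\alpha=j_2-j_1$, $\beta=j_3-j_2$ and $\ell=\alpha+\beta-2$. With $\gamma=q^2/(\alpha\beta(\alpha+\beta))$, we have
$$T(x)=\gamma x^{j_1}\big(\alpha x^{\alpha+\beta}-(\alpha+\beta)x^\alpha+\beta\big)=\gamma x^{j_1}(x-1)^2\sum_{j=0}^\ell c_jx^j,$$
where $c_j=\min\{\beta(j+1),\alpha(\ell+1-j)\}\ge1$. Multiply $s$ by $\gamma^{-1}z^{j_3-p}w^{-j_1}$, which does not affect (4). With $h_0=\sum_jc_jz^{\ell-j}w^j$, we obtain $|s-\delta^2h_0|\le\eta\,\mathfrak m^{\ell+2}$.

We use the following *division estimate*. Let $v(z,\cdot)$ be holomorphic on $\mathbb A'$, vanish at $w=z$, and satisfy $|v|\le B\mathfrak m^j$ with $0\le j\le\mathrm{poly}$. Then $|v/\delta|\le\mathrm{poly}\cdot B\mathfrak m^{j-1}$. Outside the disc $|\delta|\le z/(j+2)$ this follows from $|\delta|\ge\mathfrak m/(j+3)$, and inside it follows from the maximum principle. Applying the estimate twice, $h=s/\delta^2$ satisfies
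$$|h-h_0|\le\eta\,\mathfrak m^\ell.\tag6$$

### A.3 Step 3: Separating the Branch from Its Conjugates

The *rank* of a kernel $k(z,w)$ is the dimension of the span of the functions $k(z,\cdot)$. The kernel $h$ may have infinite rank. We correct this with a factor close to one.

Let $\mathcal X$ be the compact Riemann surface of $\varphi(z^q)$. It has genus poly and at most $d$ sheets over the $z$-sphere, and it is unramified over $\mathbb A$. We identify $\mathbb A$ with the sheet of our branch.

For every smooth $1$-form $\vartheta$ on $\mathcal X$, there is a smooth $(1,0)$-form $\omega$ with
$$d\omega=d\vartheta,\qquad\|\omega\|_{L^2}\le2\|\vartheta\|_{L^2}.\tag7$$
To see this, use the Hodge decomposition to write $\vartheta^{0,1}$ as the orthogonal sum of some $\bar\partial v$ and an antiholomorphic form. Take $\omega=\vartheta^{1,0}-\partial v$, and note that $\|\partial v\|=\|\bar\partial v\|$ by Stokes' theorem.

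We now use the classical method of cutting off and correcting. Choose a smooth radial function $\chi$ on our sheet, equal to $1$ on $\mathbb A_3$ and to $0$ off $\mathbb A_2$, with $|\nabla\chi|=O(1/|z|)$. Extend it by zero to $\mathcal X$, except that it equals $1$ at the puncture when $r=0$. Split $d\chi=\beta_++\beta_-$ into its outer and inner parts.

Apply (7) to $z^{-1}\beta_+$ and to $-z\beta_-$. This gives forms $\omega_+$ and $\omega_-$ of norms $O(1/R)$ and $O(r)$, with
$$z\,d\omega_++z^{-1}d\omega_-=d\chi\wedge dz/z.$$
Hence the $(1,0)$-form $\chi\,dz/z-z\omega_+-z^{-1}\omega_-$ is closed, and so holomorphic, away from $z=0,\infty$. The forms $\omega_\pm$ are holomorphic off the support of $d\chi$. Therefore
$$e=\chi-z^2\omega_+/dz-\omega_-/dz$$
is meromorphic on $\mathcal X$. Its poles are bounded by twice the poles of $z$ plus the zeros of $dz$. This divisor has degree poly and no support over $\mathbb A$.

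The mean value inequality on discs of radius $|z|/2$ gives
$$|e-\chi|=O(|z|/R+r/|z|)=O(1/L)$$
on all sheets over $\mathbb A'$. Complex conjugation lifts to $\mathcal X$ and preserves our sheet. By averaging, we may assume that $e$ commutes with it.

For $z\in J$, define
$$\kappa(z,w)=\prod_\xi\frac{e(w)-e(\xi)}{e(z)-e(\xi)},$$
where $\xi$ runs over the other points of $\mathcal X$ above $z$. Then $\kappa(z,z)=1$ and $|1-\kappa|\le\eta$ on $J\times\mathbb A'$. Moreover, $\kappa(z,\cdot)$ vanishes at every $\xi$.

Call a kernel $k$ *tame* if it is real on $J\times J$ and all functions $k(z,\cdot)$ extend meromorphically to $\mathcal X$, with poles bounded by one effective divisor of degree poly that has no support over $\mathbb A$. A tame kernel has rank at most that degree plus one. The kernels $\kappa$, $s$ and $h_0$ are tame, and sums and products of boundedly many tame kernels are tame.

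If $k$ is tame and $k(z,z)=0$, then $\kappa k/\delta$ is tame. Indeed, $\delta$ has only simple zeros, and $\kappa k$ vanishes at all of them. In particular, $\kappa^2h$ is tame.

### A.4 Step 4: Factorization of the Slack

On $J\times J$, let $\mathcal N$ denote sums of poly many products $a(z)b(w)$ with $a,b\ge0$. Write $k\succeq k'$ if $k-k'$ is a sum of poly many terms of the form (4). This relation is preserved under multiplication by $\mathcal N$. Put $\Pi_j=\sum_{i=0}^jz^{j-i}w^i$.

**Lemma 3 (Domination).**

*(a) Let $k$ have rank $N\le\mathrm{poly}$, with $|k|\le B$ on $J\times J$. Then $k=\sum_{i=1}^Na_i(z)k(z_i,w)$ for some $z_i\in J$ and $|a_i|\le2$. Moreover, $2NB\pm k\in\mathcal N$.*

*(b) Let $k$ be tame, with $|k|\le B\mathfrak m^j$ on $J\times\mathbb A'$ and $0\le j\le\mathrm{poly}$. Then $\mathrm{poly}\cdot B\,\Pi_j\pm k\in\mathcal N$.*

*Proof.* (a) Choose functions $k(z_i,\cdot)$ whose determinant in their span is at least half the supremum, in absolute value. Cramer's rule gives $|a_i|\le2$. Now apply
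$$2(1+ab)=(1+a)(1+b)+(1-a)(1-b)$$
with $a=\pm a_i/2$ and $b=k(z_i,\cdot)/B$, and sum over $i$.

(b) Expand $k=\sum_ik_i(z)w^i$; the coefficients are real. Cauchy's estimate on $|w|=z$ gives $|k_i|\le Bz^{j-i}$ for $0\le i\le j$. Use it also on circles approaching the two boundary circles of $\mathbb A'$. For $w\in J$, this bounds the tail $i>j$ by $Bw^j$ and the tail $i<0$ by $Bz^j$.

Each of these $j+3$ pieces arises from $k$ by a linear operation in $w$, so it has rank poly. Divide each piece by its bounding monomial and apply (a). ∎

Put $\rho=1-\kappa$. The identity $1=\kappa^2(3-2\kappa)+\rho^2(1+2\kappa)$ gives
$$s=\kappa^2(3-2\kappa)h\,\delta^2+\rho^2(1+2\kappa)s.\tag8$$

For the first term, the kernel $\kappa^2(3-2\kappa)h-h_0$ is tame. By (6), it is bounded by $\eta\mathfrak m^\ell$. Since $h_0-\Pi_\ell\in\mathcal N$, Lemma 3(b) yields
$$\kappa^2(3-2\kappa)h\,\delta^2\succeq(1-\eta)\Pi_\ell\,\delta^2.\tag9$$

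For the second term, Lemma 3(a) gives $\rho=\sum_ia_i(z)b_i(w)$ with $b_i=\rho(z_i,\cdot)$. Since $\rho(z,z)=0$, we have $\rho=\sum_ia_i\Delta_i$, where $\Delta_i=b_i(w)-b_i(z)$. The kernels $k_{ij}=a_ia_j(1+2\kappa)s$ are tame and bounded by $\mathrm{poly}\cdot\mathfrak m^{\ell+2}$. By Lemma 3(b), $Q\pm k_{ij}\in\mathcal N$ for some $Q=\mathrm{poly}\cdot\Pi_{\ell+2}$. Sum the identities
$$k_{ij}\Delta_i\Delta_j+\tfrac12Q(\Delta_i^2+\Delta_j^2)=\tfrac14(Q+k_{ij})(\Delta_i+\Delta_j)^2+\tfrac14(Q-k_{ij})(\Delta_i-\Delta_j)^2$$
over $i$ and $j$ to obtain
$$\rho^2(1+2\kappa)s\succeq-\mathrm{poly}\sum_i\Pi_{\ell+2}\Delta_i^2.\tag{10}$$

Lemma 3(a), applied to $2\kappa^2-2$, shows that $2\kappa^2-1\in\mathcal N$. The kernel $G_i=\kappa\Delta_i/\delta$ is tame, and $|G_i|\le\eta/\mathfrak m$ by the division estimate. Hence Lemma 3(b) gives
$$\Pi_{\ell+2}\Delta_i^2\preceq2\kappa^2\Pi_{\ell+2}\Delta_i^2=2\Pi_{\ell+2}G_i^2\,\delta^2\preceq\eta\,\Pi_\ell\,\delta^2.\tag{11}$$

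Combining (8)–(11), we get $s\succeq(1-\eta)\Pi_\ell\delta^2$ with $\eta=\mathrm{poly}/L$. Choose $L=d^{O(1)}$ so large that $\eta<1$ and all earlier smallness requirements hold. Then $s$ is a sum of poly many terms (4) on each of the $\mathrm{poly}\cdot L^2$ cells. By Step 1, this proves Proposition 1. ∎
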